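# Network Embedding after the Logarithm: Tight Dimension Bounds for DeepWalk, LINE, and NetMF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qiu et al. [1] showed that DeepWalk and LINE, in sufficiently large dimension, factorize the element-wise logarithm of a random-walk matrix. They related that matrix to the graph Laplacian before the logarithm is taken, and left the effect of the logarithm open. We determine how large the dimension must be and how much of the Laplacian structure survives. (1) On networks of rank $h$, the worst-case dimension in which skip-gram comes within $\varepsilon$ of its unconstrained optimum is $(1/\varepsilon)^{\Theta(\sqrt h)}$, for all $\varepsilon$ below an inverse polynomial. The upper bound holds for every co-occurrence matrix of rank $h$, with no dependence on size, degrees, or conditioning. (2) For the truncated logarithm of NetMF, the corresponding rank is $(1/\varepsilon)^{\Theta(h)}$. (3) On every network, with window $T$ and $b$ negative samples, each column of the NetMF matrix has Dirichlet energy at most $1/(bT)$. A similar bound holds at stationary points of skip-gram in every dimension. (4) Dimension $h$ suffices down to accuracy about $1/T$, whereas accuracy $T^{-1-\gamma}$ can require dimension $\exp(h^{\Omega(1)})$.

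**Table 1: Worst-case embedding dimension for networks of rank $h$.**

| Objective | Accuracy $\varepsilon$ | Dimension |
|---|---|---|
| DeepWalk loss | $(1+\log(1+bT))/T$ | at most $h$ |
| DeepWalk loss | $T^{-1-\gamma}$, with $h=T^4$ and $T$ large | at least $\exp(T^{\gamma/18})$ |
| DeepWalk or LINE loss | $\varepsilon\le(bhT)^{-C}$ | $(1/\varepsilon)^{\Theta(\sqrt h)}$ |
| NetMF squared error, $b=1$ | $\varepsilon\le(hT)^{-C}$ | $(1/\varepsilon)^{\Theta(h)}$ |

## 1 INTRODUCTION

The matrix factorization account of network embedding has two parts. Skip-gram with negative sampling is optimized by the logarithm of a co-occurrence matrix, provided the dimension is large enough for all inner products to be chosen freely [2]. For DeepWalk [3] and LINE [4], that co-occurrence matrix is a spectral filter of the network and is often close to low rank [1].

The element-wise logarithm separates these two parts. It does not act on eigenvalues, and it can turn a matrix of rank two into one of full rank. The spectral analysis in [1, Section 3.1] therefore omits it, and the discussion after [1, Theorem 3.5] identifies it as the main unresolved obstacle. So the account does not yet say that any low-dimensional embedding is good, even on a network of exactly low rank.

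To state the problem, let $G$ be a connected, undirected, weighted network on $n$ vertices, with loops allowed. Write $A$ for its adjacency matrix, $D=\operatorname{diag}(d_i)$ for its degrees, $P=D^{-1}A$, and $\mu_i=d_i/\operatorname{vol}(G)$. The *rank* of $G$ is the rank of $A$. For a window $T\ge1$ and $b\ge1$ negative samples, put

$$Q_r=\operatorname{vol}(G)P^rD^{-1},\qquad M=\frac1T\sum_{r=1}^TQ_r,\qquad L=\log\max(M/b,1).$$

Scalar functions act element-wise, and $L$ is the matrix that NetMF factorizes. Each $Q_r$ is symmetric and nonnegative, with rows and columns of $\mu$-mean one. Also $\operatorname{rank}M\le\operatorname{rank}A$.

We use $\langle Z,Z'\rangle=\sum_{i,j}\mu_i\mu_jZ_{ij}Z'_{ij}$ and the associated norms $\|\cdot\|_p$. Let $\phi(z)=\log(1+e^z)$. With the noise distribution used in [1], the limiting skip-gram loss of $Z=XY^\top$ and its *excess* are

$$\ell(Z)=\langle M,\phi(-Z)\rangle+b\langle 1,\phi(Z)\rangle,\qquad \operatorname{ex}(Z)=\ell(Z)-\inf_{Z'}\ell(Z'). \tag{1}$$

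The infimum is over all matrices. LINE (2nd) is the case $T=1$.

For given $T$ and $b$, let $\mathsf D_{\rm SG}(h,\varepsilon)$ be the least $d$ such that every network of rank at most $h$ admits $Z$ of rank at most $d$ with $\operatorname{ex}(Z)\le\varepsilon$. Define $\mathsf D_{\rm MF}(h,\varepsilon)$ in the same way with the requirement $\|Z-L\|_2^2\le\varepsilon$. Throughout, $c$, $C$ and implied constants are positive and absolute.

**Theorem 1.1.** *For all sufficiently large $h$, all $T,b\ge1$, and all $0<\varepsilon\le(bhT)^{-C}$,*

$$\log\mathsf D_{\rm SG}(h,\varepsilon)=\Theta\big(\sqrt h\,\log(1/\varepsilon)\big).$$

*For $b=1$, in the same range, $\log\mathsf D_{\rm MF}(h,\varepsilon)=\Theta\big(h\log(1/\varepsilon)\big)$.*

**Contributions** First, we prove a general approximation theorem for the element-wise logarithm. If $W$ has rank $h$ and entries in $[0,K]$, then $\log(1+W)$ is within root-mean-square distance $\eta$ of a matrix of rank $(2K/\eta)^{O(\sqrt h)}$. Covering arguments give exponent $O(h)$, and polynomial approximation has an exponent growing like $\sqrt K$. Our proof uses only the rank and nonnegativity of $W$ (Section 2).

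Second, we show that the connection with the Laplacian survives the logarithm on every network. It holds for the NetMF matrix and for stationary points of the actual loss in any dimension. Moreover, Laplacian eigenvectors are themselves nearly optimal DeepWalk embeddings when the window is long (Section 3).

Third, we construct networks that match both exponents in Theorem 1.1 and show that the accuracy scale $1/T$ is the right one (Section 4).

## 2 THEORETICAL ANALYSIS AND PROOFS

In this section, matrices are indexed by finite sets $\mathcal X\times\mathcal Y$. These carry probability measures $\mu,\nu$ of full support, and norms refer to $\mu\otimes\nu$. A *product matrix* is one of the form $u(x)v(y)$ with $u,v\ge0$. Fix $h\ge1$ and set

$$\theta=\frac1{16\sqrt h},\qquad p=1+\theta .$$

We will write $e^{-tW}$ as the mean of a random product matrix with a small $p$-th moment, and then sample from that distribution.

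### 2.1 The Element-wise Exponential

**Lemma 2.1.** *Let $N\ge0$ have rank at most $h$, and let $\alpha,\beta$ be finite measures on $\mathcal X,\mathcal Y$. There is a random product matrix $U$ such that $\mathbb EU=e^{-N}$ on the support of $\alpha\otimes\beta$, and*

$$\mathbb E\int U^pe^{N}\,d\alpha\,d\beta\le 8\int e^{N/2}\,d\alpha\,d\beta .$$

*Proof.* By restricting and rescaling, assume that $\alpha,\beta$ are probability measures of full support.

*Step 1: a partition with short factorizations.* Put $\mathcal R_1=\mathcal X$. Given a nonempty $\mathcal R_i$, let $\alpha_i$ be $\alpha$ conditioned on $\mathcal R_i$. Expand the columns of $N$, restricted to $\mathcal R_i$, in an orthonormal basis of their span in $L^2(\alpha_i)$. This gives

$$N(x,y)=\xi(x)^\top\zeta(y),\qquad \mathbb E_{\alpha_i}|\xi|^2\le h,\qquad |\zeta(y)|^2=\sigma_i(y)^2:=\mathbb E_{\alpha_i}N(\cdot,y)^2 .$$

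Set $\mathcal X_i=\{x\in\mathcal R_i:|\xi(x)|^2\le2h\}$ and $\mathcal R_{i+1}=\mathcal R_i\setminus\mathcal X_i$. Markov's inequality gives $\alpha(\mathcal R_i)\le2^{1-i}$, so the sets $\mathcal X_i$ partition $\mathcal X$.

For $k\ge1$, let $\mathcal Y_{ik}=\{y:k-1\le\sigma_i(y)<k\}$. The cells $\mathcal X_i\times\mathcal Y_{ik}$ partition $\mathcal X\times\mathcal Y$. On such a cell, multiply $\xi$ and divide $\zeta$ by $(k/\sqrt{2h})^{1/2}$. Then $N=\xi^\top\zeta$ still holds, and

$$|\xi(x)|^2,\ |\zeta(y)|^2\le k\sqrt{2h}.$$

*Step 2: the random matrix.* Choose $(i,k)$, with $i,k\ge1$, with probability $2^{-i-k}$. If the cell is empty, set $U=0$. Otherwise draw a standard Gaussian vector $g$ and set

$$U(x,y)=2^{i+k}\,\mathbf 1_{\mathcal X_i}(x)e^{g^\top\xi(x)-|\xi(x)|^2/2}\cdot\mathbf 1_{\mathcal Y_{ik}}(y)e^{-g^\top\zeta(y)-|\zeta(y)|^2/2}.$$

For $(x,y)$ in cell $(i,k)$, the Gaussian moment formula gives $\mathbb EU=e^{-N}$ and

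$$\mathbb EU^p=2^{\theta(i+k)}\exp\Big(\tfrac{p\theta}2(|\xi|^2+|\zeta|^2)-p^2N\Big).$$

Since $N\ge0$ and $\theta\log2+p\theta\sqrt{2h}\le1/4$,

$$\mathbb EU^pe^N\le2^{i/16}e^{k/4}\le 2^{i/16}e^{1/4}e^{\sigma_i(y)/4}. \tag{2}$$

*Step 3: summation.* Let $\Phi(y)=\mathbb E_\alpha e^{N(\cdot,y)/2}\ge1$. The function $s\mapsto\cosh(\sqrt s/2)$ is convex on $[0,\infty)$. By Jensen's inequality and $N\ge0$,

$$e^{\sigma_i(y)/2}\le2\cosh(\sigma_i(y)/2)\le2\,\mathbb E_{\alpha_i}\cosh(N(\cdot,y)/2)\le\frac{2\Phi(y)}{\alpha(\mathcal R_i)}.$$

Take square roots, use $\sqrt\Phi\le\Phi$, and integrate (2) over $x$. The result is at most

$$\sqrt2e^{1/4}\Phi(y)\sum_i2^{i/16}\alpha(\mathcal R_i)^{1/2}\le2e^{1/4}\Phi(y)\sum_{i\ge1}2^{-7i/16}\le8\Phi(y).$$

Integration over $y$ completes the proof. □

The weight on the left of Lemma 2.1 is the square of the weight on the right. This lets us double $t$ repeatedly, losing only a constant factor each time.

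**Theorem 2.2.** *Let $W$ have rank at most $h$ and entries in $[0,K]$. For every $t\ge0$, there is a random product matrix $H$ with*

$$\mathbb EH=e^{-tW},\qquad \mathbb E\|H\|_p^p\le110(1+tK)^3 .$$

*Proof.* Let $J=\lceil\log_2(1+tK)\rceil$ and $t_j=2^{j-J}t$. We construct random product matrices $H_0,\dots,H_J$ satisfying

$$\mathbb EH_j=e^{-t_jW},\qquad \mathbb E\int H_j^p\,e^{t_jW/2}\,d\mu\,d\nu\le8^{j+1}\sqrt e. \tag{3}$$

Since $t_0W\le1$, Lemma 2.1 with $N=t_0W$ and measures $\mu,\nu$ provides $H_0$.

Given $H_j=u(x)v(y)$, apply the lemma with $N=t_jW$, $\alpha=u^p\mu$ and $\beta=v^p\nu$. Let $H_{j+1}$ be the element-wise product of $H_j$ and the resulting $U$, which is again a product matrix. Then $\mathbb E[H_{j+1}\mid H_j]=H_je^{-t_jW}$ element-wise. Because $t_{j+1}/2=t_j$,

$$\mathbb E\Big[\int H_{j+1}^pe^{t_{j+1}W/2}d\mu\,d\nu\ \Big|\ H_j\Big]=\mathbb E_U\int U^pe^{N}d\alpha\,d\beta\le8\int H_j^pe^{t_jW/2}d\mu\,d\nu .$$

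This proves (3). Take $H=H_J$, and use $2^J\le2(1+tK)$ and $64\sqrt e<110$. □

### 2.2 The Element-wise Logarithm

**Theorem 2.3.** *Let $W$ have rank at most $h$ and entries in $[0,K]$, where $K\ge1$. For every $\eta\in(0,1]$, there is a matrix $F\ge0$ with*

$$\operatorname{rank}F\le(2K/\eta)^{C\sqrt h},\qquad \|F-\log(1+W)\|_2\le\eta .$$

*Proof.* Let $t$ be the product of a uniform variable on $[0,1]$ and an independent exponential variable of mean one. For $w\ge0$,

$$w\,\mathbb Ee^{-tw}=\int_0^1\frac{w\,ds}{1+sw}=\log(1+w).$$

Draw $t$, and then draw $H=u(x)v(y)$ from Theorem 2.2. Writing $\circ$ for the element-wise product, we have

$$W\circ\mathbb EH=\log(1+W),\qquad 0\le\mathbb EH\le1,\qquad \mathbb E\|H\|_p^p\le1760K^3 .$$

The last bound uses $\mathbb E(1+t)^3\le16$.

Rescale the factors so that $\|u\|_p=\|v\|_p=a$, and hence $\|H\|_p^p=a^{2p}$. Put $\bar H=\min(u,\Lambda)\min(v,\Lambda)$. Since $\int u\mathbf 1_{u>\Lambda}\,d\mu\le\Lambda^{-\theta}a^p$ and $\|v\|_1\le a$, and symmetrically in $u,v$,

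$$\|H-\bar H\|_1\le2\Lambda^{-\theta}a^{p+1}\le2\Lambda^{-\theta}(1+\|H\|_p^p).$$

The entries of $\mathbb EH-\mathbb E\bar H$ lie in $[0,1]$. Therefore

$$\|\mathbb EH-\mathbb E\bar H\|_2^2\le\|\mathbb EH-\mathbb E\bar H\|_1\le4000K^3\Lambda^{-\theta}.$$

The average $\hat H$ of $s$ independent copies of $\bar H$ satisfies $\mathbb E\|\hat H-\mathbb E\bar H\|_2^2\le\Lambda^4/s$. Choose

$$\Lambda=(16000K^5/\eta^2)^{1/\theta},\qquad s=\lceil4K^2\Lambda^4/\eta^2\rceil .$$

Then some outcome has $\|\hat H-\mathbb EH\|_2\le\eta/K$. The matrix $F=W\circ\hat H$ is nonnegative, has rank at most $hs$, and has error at most $\eta$. □

**Remark 1.** The construction never forms $\log(1+W)$. Given rank-$h$ factors of $W$, each step needs only weighted $h\times h$ Gram matrices. For fixed $h,K,\eta$, its expected number of arithmetic operations is linear in $|\mathcal X|+|\mathcal Y|$.

### 2.3 Skip-gram with Negative Sampling

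Two elementary facts are needed. The first removes rare large entries.

**Lemma 2.4.** *If $\operatorname{rank}Z\le d$, there is $w:\mathcal X\to[0,\infty)$ such that $\mathbb E_\mu w\le d$ and $|Z(x,y)|\le w(x)\,\mathbb E_\mu|Z(\cdot,y)|$ for all $x,y$.*

*Proof.* Among bases of the column space contained in the unit ball of $L^1(\mu)$, choose $(f_k)$ of maximal absolute determinant (an Auerbach basis). By Cramer's rule, each coefficient of a vector $f$ in this basis is at most $\|f\|_1$ in absolute value. Take $w=\sum_k|f_k|$. □

The second fact regularizes small entries. For $a\ge0$, the infimum of $a\phi(-z)+b\phi(z)$ is $a\log(1+b/a)+b\log(1+a/b)$, interpreted as $0$ when $a=0$. At $z_\delta=\log((a+\delta)/b)$, the first term is no larger and the second is larger by at most $\delta$. Thus

$$a\phi(-z_\delta)+b\phi(z_\delta)\le\inf_z\big[a\phi(-z)+b\phi(z)\big]+\delta. \tag{4}$$

The next theorem concerns an arbitrary joint distribution with marginals $\mu,\nu$. Here $M$ is its density with respect to $\mu\otimes\nu$, and the loss is (1). It therefore also covers word2vec and node2vec [5].

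**Theorem 2.5.** *Suppose $\|M-M'\|_1\le\kappa\le1$ for some $M'\ge0$ of rank at most $h$. For every $\varepsilon\in(0,1)$, there is $Z$ with*

$$\operatorname{rank}Z\le(2bh/\varepsilon)^{C\sqrt h},\qquad\operatorname{ex}(Z)\le\varepsilon+2\kappa\log(1+7b^2/\varepsilon).$$

*Proof.* Put $\delta=\varepsilon/(7b)$ and apply Lemma 2.4 to $M'$. Keep the rows with $w\le h/\delta$ and the columns on which $M'$ has mean at most $2/\delta$. The discarded rows have mass at most $\delta$, as do the discarded columns. On the remaining rectangle $\mathcal R$, we have $M'\le2h/\delta^2$.

Apply Theorem 2.3 to $W=\mathbf 1_{\mathcal R}\circ M'/\delta$, with $K=2h/\delta^3$ and $\eta=\delta/(2h/\delta^2+b)$. Let $Z=F+\log(\delta/b)$ on $\mathcal R$ and $Z=0$ elsewhere. Its rank is at most $\operatorname{rank}F+1$. The rows and columns of $M$ have mean one, so the loss outside $\mathcal R$ is at most $2\delta(1+b)$.

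For $N\in\{M,M'\}$, let $\ell_N$ be the loss summed over $\mathcal R$ with $N$ in place of $M$, and let $Z^N=\log((N+\delta)/b)$. On $\mathcal R$, both $\phi(-Z)$ and $\phi(-Z^M)$ are at most $\tau=\log(1+b/\delta)$. Also, $\ell_{M'}$ is $(2h/\delta^2+b)$-Lipschitz in $\|\cdot\|_1$. Using (4) twice,

$$\begin{aligned}
\ell_M(Z)&\le\ell_{M'}(Z)+\kappa\tau\le\ell_{M'}(Z^{M'})+\delta+\kappa\tau\le\ell_{M'}(Z^M)+2\delta+\kappa\tau\\
&\le\ell_M(Z^M)+2\delta+2\kappa\tau\le\inf\ell_M+3\delta+2\kappa\tau .
\end{aligned}$$

The total excess is at most $7b\delta+2\kappa\tau$. □

For the truncated logarithm we use the covering bound, which Section 4 shows to be optimal.

**Proposition 2.6.** *For $\varepsilon\in(0,1)$, $\mathsf D_{\rm MF}(h,\varepsilon)\le(3/\varepsilon)^h$.*

*Proof.* The rows of $M$ lie in the $L^1(\mu)$ unit ball of a space of dimension at most $h$. A maximal $\varepsilon$-separated set of rows therefore has at most $(3/\varepsilon)^h$ members. Replace each row of $L$ by the row of $L$ belonging to a nearest member. The squared error is at most $\varepsilon$, because

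$$|\log\max(a,1)-\log\max(a',1)|^2\le\log^2(1+|a-a'|)\le|a-a'|.\qquad\square$$

## 3 CONNECTION WITH THE GRAPH LAPLACIAN

We now return to networks and drop the rank assumption. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$ be the eigenvalues of the normalized Laplacian, or equivalently of $I-P$. For $1\le h<n$, let $\Pi_h$ be the orthogonal projection in $L^2(\mu)$ onto the first $h$ eigenvectors of $I-P$. These are the Laplacian eigenmap coordinates [6], including the constant one.

The Dirichlet form is

$$\mathcal E(f,f')=\sum_i\mu_if_i\,((I-P)f')_i=\frac12\sum_{i,k}\mu_iP_{ik}(f_i-f_k)(f'_i-f'_k).$$

We write $\mathcal E(f)=\mathcal E(f,f)$. The results below combine the spectral inequality

$$\|f-\Pi_hf\|_{L^2(\mu)}^2\le\mathcal E(f)/\lambda_{h+1} \tag{5}$$

with the telescoping identity

$$(I-P)M=(Q_1-Q_{T+1})/T. \tag{6}$$

### 3.1 The NetMF Matrix

**Theorem 3.1.** *On every network, each column $f$ of $L$ satisfies $\mathcal E(f)\le1/(bT)$. Consequently,*

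$$\|L-\Pi_hL\|_2^2\le\frac1{bT\lambda_{h+1}}.$$

*Proof.* Let $u$ be the corresponding column of $M$. Put $\bar u=\max(u,b)$ and $\psi=1/b-1/\bar u$, so that $0\le\psi\le1/b$. For all vertices $i,k$,

$$(u_i-u_k)(\psi_i-\psi_k)\ge\frac{(\bar u_i-\bar u_k)^2}{\bar u_i\bar u_k}=4\sinh^2\frac{f_i-f_k}2\ge(f_i-f_k)^2 .$$

Hence $\mathcal E(f)\le\mathcal E(\psi,u)$. By (6), this is at most $1/(bT)$, since $Q_{T+1}\ge0$ and the columns of $Q_1$ have mean one. Now apply (5) to each column. □

Because the bound holds column by column, it also applies to the unweighted Frobenius norm used by NetMF's SVD:

$$\frac1{n^2}\|L-\Pi_hL\|_F^2\le\frac{\operatorname{vol}(G)}{n\,d_{\min}}\cdot\frac1{bT\lambda_{h+1}}.$$

Here $\Pi_hL$ has rank at most $h$. The approximant in [1, Theorem 3.5] is a truncated logarithm of a low-rank matrix and may have full rank.

### 3.2 Skip-gram in Low Dimension

Let $\phi'$ be the sigmoid function. Then $\phi'(Z_{ij})$ is the fitted probability that $(i,j)$ is a positive pair.

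**Theorem 3.2.** *Let $Z=XY^\top$ in any dimension, and suppose $\nabla_X\ell(XY^\top)=0$. Then*

$$\sum_j\mu_j\,\mathcal E\big(\phi'(Z_{\cdot j})\big)\le\frac{\langle Q_{T+1},\phi(-Z)\rangle}{4bT}.$$

*In particular, if $Z\ge-\rho$ with $\rho\ge0$, then $\|\phi'(Z)-\Pi_h\phi'(Z)\|_2^2\le(\rho+1)/(4bT\lambda_{h+1})$.*

*Proof.* The row $x_i$ is a stationary point of

$$f_i(x)=\sum_j\mu_j\big[M_{ij}\phi(-x^\top y_j)+b\phi(x^\top y_j)\big].$$

We have $\phi(-z)=\phi(z)-z$. Pinsker's inequality for Bernoulli distributions gives

$$\phi(z')-\phi(z)-\phi'(z)(z'-z)\ge2(\phi'(z)-\phi'(z'))^2.$$

It follows that $f_i(x_k)-f_i(x_i)\ge2b\sum_j\mu_j(\phi'(Z_{ij})-\phi'(Z_{kj}))^2$.

Average this inequality with weights $\mu_iP_{ik}$. The right side becomes $4b\sum_j\mu_j\mathcal E(\phi'(Z_{\cdot j}))$. By reversibility, the left side becomes $\langle(P-I)M,\phi(-Z)\rangle$. The claims follow from (6) and (5). □

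**Theorem 3.3.** *(a) Every network admits a matrix $Z=\Pi_hZ$ with*

$$\operatorname{ex}(Z)\le C\,\frac{\log(2bT)\log(2bnT)}{T\lambda_{h+1}}.$$

*Thus the first $h$ Laplacian eigenvectors, with suitable context vectors, attain this excess.*

*(b) Every network of rank at most $h$ admits $Z$ of rank at most $h$ with $\operatorname{ex}(Z)\le(1+\log(1+bT))/T$.*

*Proof.* Put $\tau=\log(1+bT)$ and $Z_0=\log((M+1/T)/b)$. Then $\phi(-Z_0)\le\tau$, and $\operatorname{ex}(Z_0)\le1/T$ by (4).

If $\phi(-Z)\le\tau$, then also $\phi(-PZ)\le\tau$. Jensen's inequality, reversibility and (6) give

$$\ell(PZ)\le\ell(Z)+\langle(P-I)M,\phi(-Z)\rangle\le\ell(Z)+\tau/T .$$

Taking $PZ_0$ proves (b).

By convexity, the same bounds hold with $(I+P)/2$ in place of $P$. Hence $Z_s=((I+P)/2)^sZ_0$ has excess at most $(1+s\tau)/T$. The matrix $Z_0$ differs by a constant from $\log(1+TM)\le\sqrt{TM}$, so

$$\|Z_s-\Pi_hZ_s\|_2\le e^{-s\lambda_{h+1}/2}\sqrt T .$$

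The loss is $(\|M\|_2+b)$-Lipschitz in $\|\cdot\|_2$. Moreover $\|M\|_2^2\le n$, since it is the sum of the squared eigenvalues of $T^{-1}\sum_rP^r$. Choose

$$s=\big\lceil2\lambda_{h+1}^{-1}\log((\sqrt n+b)T^{3/2})\big\rceil.$$

Then $\operatorname{ex}(\Pi_hZ_s)\le(2+s\tau)/T$, which proves (a). □

## 4 HARD NETWORKS

Let $B\ge3$ be odd, and let $m\ge m_0$ be even, where $m_0\ge4000$ is a sufficiently large absolute constant. Put

$$\Omega=\Big\{-\tfrac{B-1}2,\dots,\tfrac{B-1}2\Big\}^m,\qquad S(z,z')=z^\top z',\qquad R=mB^2 .$$

Then $|S|\le R/4$ and $\operatorname{rank}S\le m$. We write $S^2$ for the element-wise square.

**Lemma 4.1.** *Let $f(s)=\log(1+s^2)$ or $f(s)=|s|$. Under the uniform measure on $\Omega\times\Omega$, every matrix $Z$ of rank at most $2B^{m/4}$ satisfies $\|Z-f(S)\|_1>1/(1000R)$.*

*Proof.* See Appendix. □

### 4.1 DeepWalk and LINE

Averaging over the window could smooth out the hard matrix $1+S^2$. We prevent this by taking a product with a base network on which the first step dominates.

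**Lemma 4.2.** *Let $A_0$ be a network with kernels $Q_r^0$ and stationary measure $\mu^0$, and let $q\ge TR^{10}$. Suppose that, on a set of vertex pairs of $\mu^0\otimes\mu^0$-mass $\rho$,*

$$Q_1^0\ge q,\qquad Q_r^0\le2\quad(r\ge2).$$

*Then the network $A_0\otimes(1+S^2)$ has rank at most $m^2\operatorname{rank}A_0$. On this network, every $Z$ of rank at most $B^{m/4}$ has $\operatorname{ex}(Z)\ge c\rho R^{-6}$.*

*Proof.* The rank of $1+S^2$ is at most $1+m(m+1)/2\le m^2$.

Let $a(z)\in[1,R^2]$ be the uniform row average of $1+S^2$, and let $\bar a$ be the average of $a$. The network $1+S^2$ has stationary density $a/\bar a\ge R^{-2}$ relative to the uniform measure. Its kernels satisfy

$$k_1(z,z')=\frac{\bar a\,(1+S(z,z')^2)}{a(z)a(z')}\in[R^{-4},R^4],\qquad k_r\le R^4 .$$

The second bound holds because entries of $k_r$ are averages of entries of $k_1$.

The product network has kernels $Q_r^0\otimes k_r$. On the block indexed by one of the given pairs, therefore,

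$$M=\frac{Q_1^0k_1}{T}(1+E),\qquad0\le E\le\frac{2TR^8}{q}\le\frac2{R^2},\qquad M\ge1 .$$

So $\log(M/b)$ is the sum of $\log(1+S^2)$, a matrix of rank at most two, and a matrix with entries bounded by $2/R^2$. Put $\Delta=Z-\log(M/b)$. By Lemma 4.1, the uniform average of $|\Delta|$ on the block is at least $1/(2000R)$.

Consider one entry. The function $z\mapsto M\phi(-z)+b\phi(z)$ has second derivative $Mb/(M+b)\ge1/2$ at its minimizer. Since $|\phi'''|\le\phi''$, its second derivative at distance $x$ from the minimizer is at least $e^{-x}/2$. The excess of this entry is thus at least $\Gamma(|\Delta|)/2$, where $\Gamma(x)=e^{-x}-1+x$.

The function $\Gamma$ is convex and increasing on $[0,\infty)$, and $\Gamma(x)\ge x^2/3$ on $[0,1]$. By Jensen's inequality, the uniform average excess on the block is at least $cR^{-2}$. Passing to stationary weights loses at most a factor $R^4$. Sum over the blocks, noting that every other entry has nonnegative excess. □

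**A Two-vertex Base** Let $\mu^0=(1,q^2)/(1+q^2)$ and $P_0=q^{-1}I+(1-q^{-1})\mathbf 1(\mu^0)^\top$. The weights $\mu_i^0(P_0)_{ij}$ are symmetric. At the pair consisting of the first vertex twice, $Q_r^0=1+q^{2-r}$. The hypothesis of Lemma 4.2 holds with $\rho\ge1/(4q^4)$.

**A Finite-plane Base** For a prime $q$, use the classical polarity graph on $\mathbb F_q^2$, in which $(x,y)\sim(x',y')$ when $y+y'=xx'$. It is $q$-regular, counting loops once. Distinct vertices have one common neighbor if their first coordinates differ, and none otherwise.

Hence $Q_1^0=q$ on edges. The kernel $Q_2^0$ equals $q$ on the diagonal and is at most one elsewhere. Averaging over neighbors gives $Q_r^0\le2$ everywhere for $r\ge3$. The non-loop edges satisfy the hypothesis of Lemma 4.2 with $\rho\ge1/(2q)$.

Take $q=TR^{10}$ in the first base and a prime $q\in[TR^{10},2TR^{10}]$ in the second. Lemma 4.2 then gives the following.

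**Theorem 4.3.** *For every $T,b\ge1$:*

*(a) there is a network of rank at most $2m^2$ on which every embedding of dimension at most $B^{m/4}$ has excess at least $cT^{-4}R^{-46}$;*

*(b) there is a network of rank at most $4T^2R^{22}$ on which every embedding of dimension at most $B^{m/4}$ has excess at least $cT^{-1}R^{-16}$.*

**Corollary 4.4.** *Fix $\gamma\in(0,1)$. For all sufficiently large $T$, some network of rank at most $T^4$ requires dimension at least $\exp(T^{\gamma/18})$ to attain excess $T^{-1-\gamma}$.*

*Proof.* In Theorem 4.3(b), take $B=3$ and let $m$ be the largest even integer at most $T^{\gamma/17}$. □

Thus the exponent of $T$ in Theorem 3.3(b) cannot be improved, even if any polynomial dimension in $h$ is allowed.

**Remark 2.** The finite plane also shows that Theorem 3.1 is sharp up to a constant. The common-neighbor counts imply that the nontrivial eigenvalues of $A_0^2$ are $q$ and $0$, so $\lambda_2\ge1-q^{-1/2}$. Take a prime $q\in[8bT,16bT]$. Each column of $L$ is at least $\log8$ on a set of mass $1/q$, and at most $\log2$ on a set of mass at least $1/2$. Therefore $\|L-\Pi_1L\|_2^2\ge(\log4)^2/(2q)\ge1/(17bT)$.

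### 4.2 NetMF

The logarithm is singular at zero, which is an endpoint of the possible values of $M$. To reach that singularity with a nonnegative matrix we squared $S$, at the cost of squaring its rank. Truncation creates a kink at an interior value, and a linear function of $S$ already crosses it.

**Theorem 4.5.** *For $b=1$ and every $T$, there is a network of rank at most $m+1$ on which every $Z$ of rank at most $B^{m/4}$ satisfies $\|Z-L\|_2\ge1/(4000TR^5)$.*

*Proof.* Take $A=1+S/R^4$ on $\Omega$. This network is regular. With $v=\mathbb Ez_1^2\le R$, its kernels are $Q_r=1+(v/R^4)^{r-1}S/R^4$. Hence $M=1+aS$ for some $a\in[1/(TR^4),1/R^4]$.

Write $S_+=\max(S,0)$. Then $L=\log(1+aS_+)$ and $|L/a-S_+|\le aS^2/2\le1/(2R^2)$. The matrix $2Z/a-S$ has rank at most $2B^{m/4}$, and $|S|=2S_+-S$. Lemma 4.1 gives

$$\frac1{1000R}<\frac2a\|Z-L\|_1+\frac1{R^2}.$$

Thus $\|Z-L\|_2\ge\|Z-L\|_1\ge a/(4000R)$. □

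*Proof of Theorem 1.1.* The upper bounds are Theorem 2.5, with $M'=M$ and $\kappa=0$, and Proposition 2.6.

For the lower bounds, let $B$ be the largest odd integer at most $\varepsilon^{-1/200}$. For skip-gram, take the largest even $m$ with $2m^2\le h$. For NetMF, take the largest even $m$ with $m+1\le h$. In both cases $R\le h\varepsilon^{-1/100}$.

If $\varepsilon\le(hT)^{-C}$ with $C$ large, then $B\ge\max(3,\varepsilon^{-1/400})$, and both $cT^{-4}R^{-46}$ and $(4000TR^5)^{-2}$ exceed $\varepsilon$. By Theorems 4.3(a) and 4.5, the required dimension exceeds $B^{m/4}\ge\varepsilon^{-m/1600}$. Here $m=\Theta(\sqrt h)$ for skip-gram and $m=\Theta(h)$ for NetMF. □

## 5 RELATED WORK

Several works after [1] treat the logarithm in particular regimes. Chanpuriya and Musco [7] study the infinite-window limit and relate it to the Laplacian pseudoinverse. Kojaku et al. [8] linearize the logarithm for large windows. Zhang and Tang [9] and Barot et al. [10] control it by concentration in block models. Section 3 applies to each finite window and each network, without linearization.

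Low-rank approximation of function-generated matrices has been studied under analyticity and boundedness assumptions [11, 12] and through polynomial sketches [13]. Liang et al. [14] give examples of how the logarithm changes exact rank, and Sarlos et al. [15] study the computational hardness of approximating transformed matrix products. The softmax bottleneck [16] is a related obstruction for language models. Jayaram et al. [17] use approximate rank to bound embedding dimension for maximum inner product similarity. We know of no earlier form of Theorem 1.1 or Theorem 2.3.

The closest precedent for the exponent $\sqrt h$ is Lovett's bound for the log-rank problem [18], together with Rothvoss's Gaussian proof [19]. We borrow from them the use of a balanced factorization. Hunter et al. [20] extend this line to nonnegative integer matrices of mean at most $t$, finding constant submatrices of relative size $2^{-O(t\sqrt h)}$. Theorem 2.2 concerns real entries and represents the whole matrix, and the range enters the resulting rank exponent only logarithmically.

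Several other ingredients are known. The Gaussian identity in Lemma 2.1 underlies positive random features [21]. Repeated adaptive Gaussian tilting is the idea of stochastic localization [22], and removing points of high leverage follows [23]. The sampling step is Maurey's empirical method. Theorem 3.1 adapts Moser's logarithmic energy estimate [24]. Lemma 4.1 is an average-error version of the generalized discrepancy method (see [25]), and squaring an inner product to obtain a nonnegative low-rank matrix is a standard device [26].

## 6 CONCLUSION

We have quantified the assumption of sufficiently large dimension on which the matrix factorization view rests. At high accuracy, the worst-case dimension for networks of rank $h$ is $(1/\varepsilon)^{\Theta(\sqrt h)}$ for skip-gram and $(1/\varepsilon)^{\Theta(h)}$ for NetMF. At accuracy coarser than about $1/T$, the window controls the logarithm and the original rank suffices.

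These results concern additive error and the population objective, and they do not address convergence of stochastic gradient descent. The hard networks are weighted and exponentially large. The main remaining question is the dimension needed when both $\varepsilon$ and $T$ are constant. Theorem 2.5 gives $\exp(O(\sqrt h\log h))$ there for fixed $b$, and we have no matching lower bound.

## APPENDIX

**Lemma 4.1.** *Let $f(s)=\log(1+s^2)$ or $f(s)=|s|$. Under the uniform measure on $\Omega\times\Omega$, every matrix $Z$ of rank at most $2B^{m/4}$ satisfies $\|Z-f(S)\|_1>1/(1000R)$.*

*Proof.* Put $\omega=2\pi/B$ and $\Psi=\cos(\omega S)$. The matrix $e^{i\omega S}$ is a tensor power of the $B\times B$ Fourier matrix. So $\Psi$, as an integral operator on $L^2(\Omega)$, has norm at most $B^{-m/2}$. For every $Z'$ of rank at most $d$,

$$|\langle\Psi,Z'\rangle|\le B^{-m/2}\sqrt d\,\|Z'\|_2. \tag{7}$$

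*Step 1: $\Psi$ correlates with $f(S)$.* We have

$$f(s)=\int_0^\infty(1-\cos ts)\,\varrho(t)\,dt,$$

with $\varrho(t)=2e^{-t}/t$ in the first case and $\varrho(t)=2/(\pi t^2)$ in the second. In both cases $\varrho(t)\le t^{-2}$ everywhere, and $\varrho(t)\ge1/32$ on $(0,3]$.

By symmetry and independence of the coordinates,

$$\chi(t):=\mathbb E\cos(tS)=\big(\mathbb E\cos(tz_1z_1')\big)^m.$$

This is nonnegative because $m$ is even, and $\chi(\omega)=B^{-m}$. Now $\langle\Psi,f(S)\rangle=\int_0^\infty \mathcal I(t)\varrho(t)\,dt$, where

$$\mathcal I(t)=\mathbb E[\cos(\omega S)(1-\cos tS)]=\chi(\omega)-\tfrac12\chi(\omega+t)-\tfrac12\chi(\omega-t).$$

These two expressions show that $\mathcal I(t)\le\min(t^2R^2,B^{-m})$. The positive part of the integrand therefore contributes at most $2RB^{-m/2}$.

For $t\in[\omega-1/R,\omega]\subset(0,3]$, we have $\chi(\omega-t)\ge\cos(1/4)\ge1/2$, and so $\mathcal I(t)\le-1/8$. Hence

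$$\langle\Psi,f(S)\rangle\le2RB^{-m/2}-\frac1{256R}\le-\frac1{300R}. \tag{8}$$

The last inequality holds for $m\ge m_0$, uniformly in $B\ge3$.

*Step 2: removing large entries of $Z$.* Suppose $Z$ has rank $d$ and $\|Z-f(S)\|_1\le\eta:=1/(1000R)$. Since $0\le f(S)\le|S|\le R/4$, we have $\|Z\|_1\le R$.

Put $\delta=\eta/R$ and take $w$ from Lemma 2.4. Set to zero the rows of $Z$ with $w>d/\delta$ and the columns whose original mean absolute value exceeds $R/\delta$. Each of these two sets has mass at most $\delta$. The resulting matrix $Z'$ satisfies

$$\operatorname{rank}Z'\le d,\qquad|Z'|\le dR/\delta^2,\qquad\|Z'-f(S)\|_1\le2\eta .$$

By (8) and $|\Psi|\le1$, we have $|\langle\Psi,Z'\rangle|\ge\eta$. Then (7) gives $\eta\le B^{-m/2}d^{3/2}R/\delta^2$, that is,

$$d\ge\frac{B^{m/3}}{10^6R^4}.$$

For $m\ge m_0$, this exceeds $2B^{m/4}$ for every $B\ge3$. □

## REFERENCES

[1] J. Qiu, Y. Dong, H. Ma, J. Li, K. Wang, J. Tang. Network embedding as matrix factorization: Unifying DeepWalk, LINE, PTE, and node2vec. WSDM, 2018.

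[2] O. Levy, Y. Goldberg. Neural word embedding as implicit matrix factorization. NIPS, 2014.

[3] B. Perozzi, R. Al-Rfou, S. Skiena. DeepWalk: Online learning of social representations. KDD, 2014.

[4] J. Tang, M. Qu, M. Wang, M. Zhang, J. Yan, Q. Mei. LINE: Large-scale information network embedding. WWW, 2015.

[5] A. Grover, J. Leskovec. node2vec: Scalable feature learning for networks. KDD, 2016.

[6] M. Belkin, P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. Neural Computation, 2003.

[7] S. Chanpuriya, C. Musco. InfiniteWalk: Deep network embeddings as Laplacian embeddings with a nonlinearity. arXiv:2006.00094.

[8] S. Kojaku, F. Radicchi, Y.-Y. Ahn, S. Fortunato. Network community detection via neural embeddings. arXiv:2306.13400.

[9] Y. Zhang, M. Tang. Exact recovery of community structures using DeepWalk and node2vec. arXiv:2101.07354.

[10] A. Barot, S. Bhamidi, S. Dhara. Community detection using low-dimensional network embedding algorithms. arXiv:2111.05267.

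[11] M. Udell, A. Townsend. Why are big data matrices approximately low rank? arXiv:1705.07474.

[12] S. Budzinskiy. When big data actually are low-rank, or entrywise approximation of certain function-generated matrices. arXiv:2407.03250.

[13] I. Han, H. Avron, J. Shin. Polynomial tensor sketch for element-wise function of low-rank matrix. ICML, 2020.

[14] Y. Liang, Z. Song, M. Wang, L. F. Yang, X. Yang. Sketching transformed matrices with applications to natural language processing. arXiv:2002.09812.

[15] T. Sarlos, X. Song, D. Woodruff, Q. Zhang. Hardness of low rank approximation of entrywise transformed matrix products. arXiv:2311.01960.

[16] Z. Yang, Z. Dai, R. Salakhutdinov, W. W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. ICLR, 2018.

[17] R. Jayaram, H. Lin, V. Mirrokni, D. P. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393.

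[18] S. Lovett. Communication is bounded by root of rank. Journal of the ACM, 2016.

[19] T. Rothvoss. A direct proof for Lovett's bound on the communication complexity of low rank matrices. Preprint, 2014.

[20] Z. Hunter, A. Milojević, B. Sudakov, I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510.

[21] K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.

[22] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.

[23] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. Journal of Computer and System Sciences, 2004.

[24] J. Moser. On Harnack's theorem for elliptic differential equations. Communications on Pure and Applied Mathematics, 1961.

[25] A. A. Sherstov. The pattern matrix method. SIAM Journal on Computing, 2011.

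[26] R. de Wolf. Nondeterministic quantum query and communication complexities. SIAM Journal on Computing, 2003.
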